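# A Sharp Computational Threshold for Novelty Generation via MDL-Guided Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

MDL-guided sampling, introduced by Nakagawa and Yamanishi, adds a community to a graph by drawing latent candidates until one is poorly explained by all $k$ existing communities. Its cost can be exponential in the latent dimension $d$, and whether this is avoidable was left open. We settle the question for uniformly oriented candidates of a given shape. The task is then to sample the part of a sphere left uncovered by $k$ arbitrary caps, which is the worst-case negative spherical perceptron. We prove that every margin $t>0$ has a critical ratio $\alpha_c(t)$. Sampling takes polynomial time whenever $k\le\alpha_c(t)d$, and no polynomial-time sampler exists at any larger ratio unless $\mathrm{NP}=\mathrm{RP}$. We also prove that $\alpha_c(t)\sim\sqrt{2\pi}\,e^{t^2/2}/t$ as $t\to\infty$. For small caps of measure $p_0$, the transition therefore occurs at $kp_0\log(1/p_0)=(1/2+o(1))d$. The constant comes from an asymptotically sharp inequality for the moment of inertia of a polytope.

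## 1 Introduction

### 1.1 Motivation

Novelty generation asks for data that belong to none of the known patterns. Nakagawa and Yamanishi [1] formalized it for graphs. They fit a von Mises–Fisher (vMF) mixture to the node embeddings and accept a candidate community if it passes tests based on the Minimum Description Length (MDL) principle.

Their theorems bound the probability of a wrong acceptance. They do not say whether an acceptable candidate exists or can be drawn in reasonable time. The algorithm of [1] is a rejection sampler, run in dimension at most eight. Scaling it to high dimension and choosing its thresholds are both left open there.

These two problems are linked, because a stricter threshold makes acceptable candidates rarer. The underlying question is *how much novelty can be demanded before generation becomes intractable*.

This paper has three aims. The first is a sampler that remains efficient when acceptable candidates are exponentially rare. The second is to show that no efficient algorithm has a better worst-case range. The third is to compute where that range ends.

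### 1.2 Significance and Novelty

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function. Section 3 shows that each existing community excludes a cap $\{\langle u_i,x\rangle\ge t_i\}$ from the sphere of radius $\sqrt d$. We assume $t_i\ge t>0$, and nothing about the unit vectors $u_i$.

A) *Polynomial-Time Sampling.* We sample the uncovered set whenever $k\le\alpha_c(t)d$ (Theorem 5.1). This set is nonconvex, may be disconnected, and may have measure $e^{-\Omega(d)}$.

B) *An Exactly Matching Lower Bound.* For every $t$ and every ratio above $\alpha_c(t)$, sampling is NP-hard. So is approximating the uncovered measure (Theorem 5.2).

C) *The Value of the Threshold.* We show that $\alpha_c(t)=(1+o(1))/(t\varphi(t))$ (Theorem 5.3). Most of the technical work lies here.

D) *Sampling Is Harder than Finding.* In a range of ratios of multiplicative width $\Theta(t)$, a novel community always exists and can be found efficiently, but cannot be sampled efficiently.

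### 1.3 Related Work

The uncovered set is the solution space of the negative spherical perceptron, a model of jamming [3]. Montanari, Zhong and Zhou [4] and El Alaoui and Sellke [5] study existence and search for random $u_i$. The closest worst-case result is due to Jones and McPartlon [6]. For $k\ge16d$, they find in polynomial time one point of the sphere with $\max_i\langle u_i,x\rangle\le\sqrt{2\log(k/d)+O(1)}$. They also prove that minimizing this maximum is APX-hard. None of these works gives a uniform sampler.

Convex bodies can be sampled in polynomial time [7, 8], and we use this as a subroutine. Known nonconvex extensions require a star-shaped body with a large core [10], or isoperimetry together with a warm start [11]. They do not apply to disconnected sets.

Our dichotomy has the same form as that of Weitz [12] and Sly [13] for the hard-core model. A gap between search and sampling is known for bounded-degree CNF formulas [14]. Our reduction combines the hardness of norm maximization over polytopes [15] with the classical equivalence of ensembles. Chatterjee [16] found a related probabilistic transition for the intersection of a simplex and a sphere.

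The volume bounds of Gluskin [17] and Ball and Pajor [18] determine the least moment of inertia of a polytope with few facets and given inradius up to a constant factor. That gives only $\log\alpha_c(t)=\Theta(t^2)$. Our proof uses Eldan's stochastic localization [19] in its Gaussian channel form [20], and the mismatched estimation identity of Verdú [21].

We know of no earlier sharp threshold for sampling the complement of arbitrary spherical caps.

## 2 Overall Flow of Novelty Generation

We keep the four steps of [1] and change only the third.

1) *Encoding step*: The nodes are mapped to latent vectors $\boldsymbol z$ in $\mathbb R^d$, where $d\ge2$.

2) *Latent mixture modeling step*: The vectors receive labels $\boldsymbol w$, which divide them into clusters $\boldsymbol z_1,\dots,\boldsymbol z_k$ of sizes $n_1,\dots,n_k$.

3) *MDL-guided sampling step*: A template $\boldsymbol z^\circ$ of $n'$ vectors fixes the shape of the new community. A candidate is $\boldsymbol z'=O\boldsymbol z^\circ$, where $O$ is a Haar-distributed orthogonal matrix. We must draw from the law of $\boldsymbol z'$ conditioned on acceptance.

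4) *Decoding step*: The concatenation $\boldsymbol z\oplus\boldsymbol z'$ is decoded into a graph.

The proposal of [1] takes its direction from a convex combination of cluster directions plus Gaussian noise. A uniform direction is its large-noise limit. Decoding cannot increase total variation distance, so our sampling guarantee also holds for the generated graph.

## 3 Latent Mixture Modeling

Following [1], each cluster has vMF directions and independent Gaussian radii. Its normalized maximum likelihood code-length $\mathcal L_{\rm NML}$ is the negative maximized log-likelihood plus a parametric complexity. We use only that the complexity is a finite number determined by $d$ and the sample size. The decomposed code-length [2] is
$$\mathcal L_{\rm DNML}(\boldsymbol z,\boldsymbol w)=\sum_i\mathcal L_{\rm NML}(\boldsymbol z_i)+\mathcal L_{\rm NML}(\boldsymbol w).$$
The acceptance conditions of [1] are as follows.

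**Novelty condition:** for every $i$,
$$\mathcal L_{\rm NML}(\boldsymbol z_i\oplus\boldsymbol z')-\mathcal L_{\rm NML}(\boldsymbol z_i)-\mathcal L_{\rm NML}(\boldsymbol z')>(n_i+n')\epsilon_1 .$$

**Reliability condition:** with $\boldsymbol w'$ giving one fresh label to all of $\boldsymbol z'$,
$$\mathcal L_{\rm DNML}(\boldsymbol z\oplus\boldsymbol z',\boldsymbol w\oplus\boldsymbol w')-\mathcal L_{\rm DNML}(\boldsymbol z,\boldsymbol w)-\mathcal L_{\rm DNML}(\boldsymbol z',\boldsymbol w')\le2|\boldsymbol z\oplus\boldsymbol z'|\epsilon_2 .$$

Let $S_i$ and $S^\circ$ be the sums of the unit directions in $\boldsymbol z_i$ and $\boldsymbol z^\circ$. We assume that these sums are nonzero and that the code-lengths are finite. Put
$$u_i=S_i/\|S_i\|,\qquad x=\sqrt d\,OS^\circ/\|S^\circ\| .$$

**Proposition 3.1.** *There are margins $t_1,\dots,t_k$, independent of $O$ and nonincreasing in $\epsilon_1$, such that the novelty condition holds exactly when $\langle u_i,x\rangle<t_i$ for all $i$. Every system of unit vectors and margins in $(0,\sqrt d)$ arises in this way. The reliability condition does not depend on $O$.*

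The proof is in Appendix A. Assume that the reliability condition holds, and define
$$K=\{x\in\mathbb R^d:\langle u_i,x\rangle\le t_i\text{ for }i=1,\dots,k\},\qquad R=\sqrt d .$$
Let $p$ be the fraction of the sphere $\|x\|=R$ that lies in $K$, and let $\pi$ be the uniform law on that part. It suffices to draw $x\sim\pi$ and then choose $O$ uniformly among the matrices that produce $x$. Further linear requirements, such as $\langle u_i,x\rangle\ge-t$, count as additional caps.

Rejection sampling needs $1/p$ trials on average. For independent uniform $u_i$ and fixed $t_i=t$, we have $\mathbb Ep=(\Phi(t)+o(1))^k$. Its cost is thus typically exponential when $k$ is proportional to $d$.

## 4 MDL-Guided Sampling in High Dimension

### 4.1 Preliminary 1: Convex Bodies

Let $B_r$ be the ball of radius $r$ about the origin. We use three known facts.

**(F1)** [7, 8] Let $C$ be a convex body with $B_r\subset C\subset B_R$, given by a membership oracle. Its uniform law can be sampled to total variation $\delta$ in time polynomial in $d$, $\log(R/r)$ and $\log(1/\delta)$. Its volume can be estimated to relative error $\delta$, with high probability, in time polynomial in $d$, $\log(R/r)$ and $1/\delta$.

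**(F2)** (Prékopa) Marginals of log-concave functions are log-concave. In particular, $r\mapsto\operatorname{vol}(K\cap B_r)$ is log-concave.

**(F3)** [9] If $X$ has a log-concave law and $\Pr(\|X\|>R)=q$, then $\Pr(\|X\|>sR)\le q^{(s+1)/2}$ for all $s\ge1$.

### 4.2 Preliminary 2: The Critical Ratio

For a bounded polytope $C\subset\mathbb R^m$, let $M(C)$ be the mean of $\|x\|^2$ under the uniform law on $C$. Call $C$ *$t$-small* if $B_t\subset C$ and $M(C)<m$. Define
$$\alpha_c(t)=\inf\Big\{\frac{\text{number of facets of }C}{m}:\ m\ge1,\ C\subset\mathbb R^m\text{ is }t\text{-small}\Big\}.$$
A regular simplex of inradius $t$ has $M=t^2m^2/(m+2)$, so $\alpha_c(t)=1$ for $t\le1$. Theorem 5.3 shows that $\alpha_c(t)$ is always finite.

### 4.3 The Sampler

> **Algorithm 1: Novelty generation by radial projection**
>
> **Input:** unit vectors $u_i$ and margins $t_i>0$.
>
> 1. Draw $X$ uniformly from the convex body $K\cap B_R$.
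> 2. Put $x=RX/\|X\|$.
> 3. If $x\in K$, output $x$. Otherwise return to step 1.

The accepted values of $X$ fill the cone with apex $0$ over the uncovered set. Hence the output has law exactly $\pi$ whenever $p>0$, and only the number of rounds needs analysis.

As usual for convex-body samplers, we count arithmetic operations. Polynomially many bits suffice if the output may be rounded, because the acceptance region is bounded by $k$ convex cones and $X$ is unlikely to lie exponentially close to their boundaries.

## 5 Theoretical Analysis

The first two theorems show that $\alpha_c(t)$ is the computational threshold. The third evaluates it.

**Theorem 5.1** (Sampling up to the Threshold). *Suppose that $t_i\ge t>0$ for all $i$ and $k\le\alpha_c(t)d$. Then $p>0$, and each round of Algorithm 1 succeeds with probability at least $1/(50d^2)$.*

*Consequently, $\pi$ can be sampled to total variation $\delta$ in time polynomial in $d$, $k$, $\log(2+1/t)$ and $\log(1/\delta)$. With $1/\delta$ in place of $\log(1/\delta)$, the same holds for estimating $p$ to relative error $\delta$ with high probability.*

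*Proof sketch.* The polytope $K$ is not $t$-small, so a fraction $\Omega(1/d)$ of its volume lies outside $B_R$. By log-concavity, $\operatorname{vol}(K\cap B_r)$ still grows at a noticeable rate at $r=R$. That rate bounds the success probability from below. Appendix B gives the full proof. $\square$

The running time does not involve $p$, and $t$ may depend on $d$.

**Theorem 5.2** (Hardness beyond the Threshold). *Fix $t>0$ and $\alpha>\alpha_c(t)$. Consider polytopes $K$ given by $k\le\alpha d$ rational inequalities, with all margins at least $t$ and with $p>0$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm does either of the following on all such inputs:*

*(a) output a point that, under some coupling, is within distance $1/4$ of a sample from $\pi$ with probability at least $3/4$;*

*(b) estimate $p$ within a factor $2$ with probability at least $3/4$.*

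*Proof sketch.* Take the product of many copies of a $t$-small polytope with one polytope encoding hypergraph two-coloring. The copies typically have too little norm to reach the sphere. Conditioning on the sphere therefore pushes the last factor toward its points of largest norm, which are colorings. Appendix C gives the full proof. $\square$

**Theorem 5.3** (Value of the Threshold). *There is an absolute constant $C$ such that, for all $t>1$,*
$$\frac{1-Ct^{-1/4}}{t\varphi(t)}\ \le\ \alpha_c(t)\ \le\ 2+\frac1{t\varphi(t)} .$$

*Proof sketch.* Random facets give the upper bound. For the lower bound, send a point of a $t$-small polytope through a Gaussian channel, and compare it with a point from a random facet. The divergence theorem shows that their posterior means differ on average by at least about $t/(1+l)$ at signal-to-noise ratio $l$. This produces $t^2/2$ nats of relative entropy. A matrix form of the divergence theorem controls the fluctuations of that difference and determines the remaining terms up to $o(1)$. Appendices D and E give the full proof. $\square$

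These theorems have three consequences.

First, a cap of margin $t$ has limiting measure $p_0=1-\Phi(t)$, and $t\varphi(t)\sim2p_0\log(1/p_0)$. The transition therefore occurs at
$$kp_0\log(1/p_0)=\big(\tfrac12+o(1)\big)d\qquad(p_0\to0).$$

Second, they give a rule for choosing the novelty threshold. For $\alpha=k/d\to\infty$, the critical margin satisfies
$$t_c^2=2\log\alpha+\log\log\alpha-\log\pi+o(1),$$
where $\pi$ in this formula is the usual constant. One may raise $\epsilon_1$ as long as all margins exceed $t_c$. No smaller margin has a worst-case guarantee unless $\mathrm{NP}=\mathrm{RP}$. Geometrically, $d/t_c^2$ is the sharp lower bound on $M(C)$ for polytopes $C\supset B_1$ with at most $\alpha d$ facets.

Third, the algorithm of [6] finds an uncovered point when $t$ is large and $k\le ce^{t^2/2}d$, for an absolute constant $c>0$. In the range $\alpha_c(t)<\alpha\le ce^{t^2/2}$, finding is therefore always easy while sampling is NP-hard.

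## 6 Conclusion

For uniformly oriented candidates, MDL-guided sampling has a sharp computational threshold. One convex-body sampler followed by radial projection reaches it, and we have determined its value asymptotically, including the constant.

The results assume a given template, a uniform orientation and positive margins. They do not cover the nonuniform proposals used in the experiments of [1]. The hardness is a worst-case statement, and random instances may remain tractable at larger ratios. The exact value of $\alpha_c(t)$ for a fixed $t>1$ is also open.

## Appendix A. Proof of Proposition 3.1

Let $C(\lambda)$ be the vMF normalizer. For $n$ directions whose sum has length $s$, the maximized log-likelihood is
$$\ell_n(s)=\max_{\lambda\ge0}\{\lambda s-n\log C(\lambda)\}.$$
Since $C'(0)=0$, the maximizer is positive for $s>0$. Thus $\ell_n$ is continuous and strictly increasing where it is finite. This remains true if $\lambda$ is restricted to $[0,\lambda_{\max}]$.

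The matrix $O$ changes neither the radii nor $\mathcal L_{\rm NML}(\boldsymbol z')$. Hence the $i$th novelty score equals
$$c_i-\ell_{n_i+n'}\Big(\sqrt{\|S_i\|^2+\|S^\circ\|^2+2\|S_i\|\|S^\circ\|\langle u_i,x\rangle/\sqrt d}\Big),$$
with $c_i$ independent of $O$. This is continuous and strictly decreasing in $\langle u_i,x\rangle$, which proves the first claim.

For the second claim, let cluster $i$ be a copy of the template, rotated to direction $u_i$, with all radii increased by $D_i\ge0$. If $v$ is the sample variance of the template's radii, then
$$c_i=c+n'\log\big(1+D_i^2/(4v)\big)$$
for a common constant $c$. Choose $\epsilon_1$ so that $D_i=0$ gives the smallest prescribed margin. Every larger margin is obtained by increasing $D_i$.

In the reliability score, the code-lengths of all clusters cancel. What remains is $\mathcal L_{\rm NML}(\boldsymbol w\oplus\boldsymbol w')-\mathcal L_{\rm NML}(\boldsymbol w)-\mathcal L_{\rm NML}(\boldsymbol w')$, which does not involve $O$. $\square$

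## Appendix B. Proof of Theorem 5.1

The infimum defining $\alpha_c(t)$ is not attained. Indeed, let $C\subset\mathbb R^m$ be $t$-small with $k_0\ge m+1$ facets. Let $S\supset B_t$ be a simplex in $\mathbb R^{m+1}$, whose ratio is $(m+2)/(m+1)<k_0/m$. Dimensions, facet numbers and $M$ all add under products. So $C^N\times S$ is $t$-small for large $N$ and has a smaller ratio than $C$.

It follows that $K$ is either unbounded or satisfies $M(K)\ge R^2$.

Let $V(r)$ be the fraction of the sphere of radius $r$ that lies in $K$, and put $U(r)=\operatorname{vol}(K\cap B_r)$. The function $V$ is nonincreasing and $V(R)=p$. One round succeeds with probability
$$a=p\operatorname{vol}(B_R)/U(R).\tag{1}$$
In polar coordinates, the right derivative of $\log U$ at $R$ is at most $da/R$. By (F2),
$$\log\frac{U(3R)}{U(R)}\le2da.\tag{2}$$

Suppose that $K$ is bounded. Let $X$ be uniform on $K$ and put $q=\Pr(\|X\|>R)<1$. By (F3),
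$$\frac{U(3R)}{U(R)}\ge\frac{1-q^2}{1-q}=1+q.\tag{3}$$
Since $V$ is nonincreasing, $\mathbb E[\|X\|^2\mid\|X\|\le R]\le R^2d/(d+2)$. If $q\le1/2$, then (F3) gives
$$1\le\frac{M(K)}{R^2}\le\frac d{d+2}+q+\int_1^\infty2s\,q^{(s+1)/2}\,ds\le\frac d{d+2}+24q .$$
So $q\ge1/(12(d+2))$ in all cases. By (2) and (3),
$$a\ge\frac{\log(1+q)}{2d}\ge\frac1{2d(12d+25)}\ge\frac1{50d^2}.$$

If $K$ is unbounded, it has infinite volume. Applying (3) to $K\cap B_r$ and letting $r\to\infty$ gives $U(3R)\ge2U(R)$, so the same bound holds.

Equation (1) now shows that $p>0$. To sample, run $O(d^2\log(2/\delta))$ rounds with a sufficiently accurate sampler from (F1). To estimate $p$, estimate $a$ by repetition and $U(R)$ by (F1), and use (1). $\square$

## Appendix C. Proof of Theorem 5.2

**The fixed polytope.** Choose a $t$-small polytope $C\subset\mathbb R^m$ with $k_0<\alpha m$ facets. Passing to $C\times C$, we may assume $m\ge2$. After a dilation by a factor greater than one and a small perturbation, we may also assume that $C$ is rational, contains $B_t$, and satisfies
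$$M(C)<m<\max_{x\in C}\|x\|^2 .$$

Let $h$ be the density of $\|X\|^2$ for $X$ uniform on $C$. It is bounded because $m\ge2$. By the displayed inequalities, there is $\gamma>0$ such that the probability density $\tilde h(s)\propto e^{\gamma s}h(s)$ has mean $m$. All these objects depend only on $t$ and $\alpha$.

**The instance.** Deciding whether a 3-uniform hypergraph on $n$ vertices is two-colorable is NP-complete [22]. Given such a hypergraph, define
$$P=\{w\in[-1,1]^n:\ |w_a+w_b+w_c|\le1\text{ for every edge }\{a,b,c\}\}.$$
Call $w\in P$ *good* if $\|w\|^2>n-1/2$. Every coordinate of a good point exceeds $0.7$ in absolute value, so its signs form a proper coloring.

Put $N=n^7$, $d=mN+n$ and $K=C^N\times nP$. For large $n$, all margins are at least $t$, and the number of inequalities is $k_0N+O(n^3)\le\alpha d$.

**The law of the last block.** Write a point of the sphere as $(x,nw)$. Under the uniform law, $w$ has density proportional to $s^{mN/2-1}$, where $s=d-n^2\|w\|^2$. Given $w$, the vector $x$ is uniform on the sphere of radius $\sqrt s$. Multiplying $s^{mN/2-1}$ by the fraction of that sphere inside $C^N$ gives a constant multiple of
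$$h^{*N}(s)\propto e^{-\gamma s}\,\tilde h^{*N}(s).$$

For independent summands with a common bounded density and finite variance, the density of the standardized sum converges uniformly to $\varphi$ [23, Section XV.5]. On $[-1,1]^n$ we have $|s-mN|\le n^3=o(\sqrt N)$. So $\tilde h^{*N}(s)$ is constant there up to a factor $1+o(1)$.

Put $\kappa=\gamma n^2$. Under $\pi$, the density of $w$ on $P$ is therefore
$$(1+o(1))\,\frac{e^{-\kappa(n-\|w\|^2)}}{Z(P)},\qquad Z(P)=\int_Pe^{-\kappa(n-\|w\|^2)}\,dw .$$
Moreover, $p=(1+o(1))c_nZ(P)>0$, where $c_n$ does not depend on the hypergraph.

**Conclusion.** Points that are not good contribute at most $2^ne^{-\kappa/2}$ to $Z(P)$.

Suppose that $w^*\in\{\pm1\}^n$ is a proper coloring, and put $\sigma=1/(16n)$. The set $(1-\sigma)w^*+\sigma[-1/3,1/3]^n$ lies in $P$, and $\|w\|^2\ge n-1/4$ on it. Hence
$$Z(P)\ge(24n)^{-n}e^{-\kappa/4}.$$
A sample from $\pi$ is then good with probability $1-o(1)$. An error of $1/4$ cannot change the signs of $nw$ for good $w$. So an algorithm as in (a) finds a coloring with probability $3/4-o(1)$, which gives $\mathrm{NP}=\mathrm{RP}$.

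For (b), let $p_\emptyset$ be the value of $p$ for the hypergraph without edges. For that hypergraph, $(2\kappa)^{-n}\le Z(P)\le2^n$. Thus $\log(p/p_\emptyset)$ is at least $-\kappa/4-O(n\log n)$ if a coloring exists, and at most $-\kappa/2+O(n\log n)$ otherwise. Estimates within a factor $2$ distinguish these cases. Hence $\mathrm{NP}\subset\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$. $\square$

## Appendix D. Proof of Theorem 5.3: Upper Bound

Let $H(s)=s\varphi(s)/\Phi(s)$, which decreases on $[1,\infty)$. Fix $a>1/H(t)$. Let $C$ be the intersection of $[-t,t]^m$ with $\lceil am\rceil$ halfspaces $\langle u_i,x\rangle\le t$, where the $u_i$ are independent uniform unit vectors.

Let $c_m(\rho)$ be the fraction of the sphere of radius $\rho\sqrt m$ inside the cube. It is nonincreasing, and $c_m(1)>0$. By Fubini's theorem, $\mathbb E\int_C(\|x\|^2-m)\,dx$ is a positive multiple of
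$$\int_0^t(\rho^2-1)\,\rho^{m-1}c_m(\rho)\,\Pr\big(\sqrt m\,\langle u_1,e_1\rangle\le t/\rho\big)^{\lceil am\rceil}\,d\rho.\tag{4}$$
The probability in (4) converges uniformly to $\Phi(t/\rho)\ge1/2$.

Put $\Lambda(\rho)=\log\rho+a\log\Phi(t/\rho)$. Then $\rho\Lambda'(\rho)=1-aH(t/\rho)$, so $\Lambda$ is strictly decreasing on $[\rho_0,t]$ for some $\rho_0<1$. Fix $\rho_1\in(\rho_0,1)$.

The positive part of (4) is at most $c_m(1)e^{m\Lambda(1)+o(m)}$. The interval $[\rho_0,\rho_1]$ makes a negative contribution of size at least $c_m(1)e^{m\Lambda(\rho_1)-o(m)}$. So (4) is negative for large $m$, and some realization of $C$ is $t$-small. Letting $m\to\infty$ and $a\downarrow1/H(t)$ gives $\alpha_c(t)\le2+\Phi(t)/(t\varphi(t))$. $\square$

## Appendix E. Proof of Theorem 5.3: Lower Bound

We may assume that $t$ exceeds a large absolute constant. All implied constants below are absolute. In particular, they do not depend on the dimension.

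Let $K_0\subset\mathbb R^d$ be $t$-small with $k>d$ facets. We may assume that $k/d\le1/(t\varphi(t))$, since otherwise there is nothing to prove.

### E.1 Softening the Facets

Put $\beta=t^{-4}$ and $\eta=t^{-9}$. Write
$$K=(1-\beta)K_0=\{x:\langle u_i,x\rangle\le t_i,\ i\le k\},$$
so that $t_i\ge(1-\beta)t$ and $M(K)\le(1-\beta)d$. Define
$$z_i(x)=t_i-\langle u_i,x\rangle,\qquad\chi(z)=\min\{1,z_+/\eta\}^2,\qquad\psi(x)=\prod_i\chi(z_i(x)).$$
Let $\mu$ have density proportional to $e^{-\beta\|x\|^2/2}\psi(x)$. This density is log-concave, Lipschitz and compactly supported.

Let $Z(s)=\int e^{-s\|x\|^2/2}\psi\,dx$. Since $1_{(1-\eta)K}\le\psi\le1_K$, Jensen's inequality gives
$$Z(\beta)/Z(0)\ge(1-\eta)^de^{-\beta(1-\beta)d/2}.$$
By convexity of $\log Z$,
$$\mathbb E_\mu\|x\|^2\le\frac2\beta\log\frac{Z(0)}{Z(\beta)}\le(1-\beta)d+\frac{4\eta d}\beta\le d.\tag{5}$$

Define
$$r_i=\frac{\chi'(z_i)}{\chi(z_i)}=\frac2{z_i}1_{\{0<z_i<\eta\}},\qquad f_i=\mathbb E_\mu r_i>0,\qquad F=\sum_if_i,\qquad\tau=\frac dF .$$
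The number $f_i$ is a smoothed ratio of the area of facet $i$ to the volume. Integration by parts gives $d=\mathbb E_\mu\langle x,\beta x+\sum_ir_iu_i\rangle\ge\sum_if_i(t_i-\eta)$. Hence
$$\tau\ge t-2t^{-3}.\tag{6}$$

**Lemma E.1.** $\mathbb E_\mu r_i^2\le2f_i^2+4f_i/\eta$.

*Proof.* Drop the index $i$. The variable $z$ has density $\chi\rho$, where $\rho$ is log-concave, Lipschitz and compactly supported on $[0,\infty)$. Put $s=(\log\rho)'$ and $h=(2/z-2/\eta)_+$. Both are nonincreasing, and
$$0\le h\le r,\qquad h'=-r^2/2,\qquad hr=r^2-2r/\eta .$$
From $\int(\chi\rho)'=0$ we get $\mathbb Es=-f$. Chebyshev's association inequality then gives $\mathbb Ehs\ge\mathbb Eh\,\mathbb Es\ge-f^2$. Since $h\chi\rho$ vanishes at both ends,
$$0=\int(h\chi\rho)'=\mathbb E[h'+hr+hs]\ge\tfrac12\mathbb Er^2-2f/\eta-f^2.\qquad\square$$

### E.2 The Gaussian Channel

Let $\theta_l=lX+W_l$, where $W$ is an independent standard Brownian motion in $\mathbb R^d$. We compare two laws.

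- Under $P$, the point $X$ has law $\mu$.
- Under $Q$, an index $J$ equals $i$ with probability $f_i/F$, and then $X$ has law $r_i\mu/f_i$.

The posterior of $X$ under $P$ is proportional to $e^{\langle\theta_l,x\rangle-l\|x\|^2/2}\mu(dx)$. Let $m$ and $\Sigma$ be its mean and covariance, and let $f_i(l)$ be its mean of $r_i$. Let $m_i$ and $\Sigma_i$ be the mean and covariance after reweighting it by $r_i$. All of these are functions of $(l,\theta_l)$. Put $v_i=m_i-m$, and under $Q$ write
$$u=u_J,\qquad v=v_J,\qquad g=\langle u,v\rangle .$$

The likelihood ratio of $\theta_l$ between $Q(\cdot\mid J=i)$ and $P$ is $f_i(l)/f_i$. Therefore, for any integrable function $H$,
$$\mathbb E_QH(J,\theta_l)=\frac1F\,\mathbb E_P\sum_if_i(l)H(i,\theta_l).\tag{7}$$
By (7), conditional Jensen and Lemma E.1,
$$\mathbb E_Q\frac{f_J(l)}{f_J}\le\sum_i\frac{\mathbb E_\mu r_i^2}{Ff_i}\le2+\frac{4k}{\eta F}.\tag{8}$$

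The standard filtering equations [19, 20] are $dm=\Sigma\,d\widetilde W$ and $df_i(l)=f_i(l)\langle v_i,d\widetilde W\rangle$, where $d\widetilde W=d\theta_l-m\,dl$. The process $\widetilde W$ is a Brownian motion under $P$ and has drift $v_i$ under $Q(\cdot\mid J=i)$. Itô's formula gives
$$\frac d{dl}\mathbb E_P\operatorname{tr}\Sigma=-\mathbb E_P\operatorname{tr}\Sigma^2,\qquad\mathbb E_Q\log\frac{f_J(L)}{f_J}=\frac12\int_0^L\mathbb E_Q\|v\|^2\,dl.\tag{9}$$
The second identity is that of [21]. The integrands are bounded because $\mu$ has compact support.

The negative logarithmic gradient of the posterior density is $(l+\beta)x-\theta_l+\sum_ir_iu_i$. Integrating it by parts against $x-m$ gives
$$\sum_if_i(l)\,v_iu_i^\top=I-(l+\beta)\Sigma .$$
With (7), this shows that every bounded symmetric matrix function $T$ of $\theta_l$ satisfies
$$\mathbb E_Q\langle v,Tu\rangle=\frac\tau d\,\mathbb E_P\operatorname{tr}\big[T\,(I-(l+\beta)\Sigma)\big].\tag{10}$$

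### E.3 A First Estimate

The following quantities measure departures from Gaussian behavior:
$$A=I-(1+l)\Sigma,\qquad\Delta(l)=\frac{\mathbb E_P\operatorname{tr}A}d,\qquad e(l)=\frac{\mathbb E_P\operatorname{tr}A^2}d,$$
$$\xi=\tau u-(1+l)v,\qquad b(l)=\mathbb E_Q\|\xi\|^2,\qquad b_0(l)=\mathbb E_Q\langle u,\xi\rangle^2\le b(l).$$
By (5), $\Delta(0)\ge0$. By (9), $\frac d{dl}[(1+l)\Delta(l)]=e(l)$. So $(1+l)\Delta(l)$ is nonnegative and nondecreasing.

Taking $T=I$ in (10) gives $(1+l)\mathbb E_Qg=\tau(1-\beta+(l+\beta)\Delta)$. Thus $\mathbb E_Q\langle u,\xi\rangle\le\tau(\beta-l\Delta)$. Expanding $(1+l)v=\tau u-\xi$ yields
$$(1+l)^2\,\mathbb E_Q\|v\|^2\ge\tau^2(1-2\beta+2l\Delta)+b,\qquad(1+l)^2\,\mathbb E_Qg^2\ge\tau^2(1-2\beta)+b_0.\tag{11}$$

Insert the first inequality into (9), apply Jensen's inequality with (8), and let $L\to\infty$. Since $k/F=\tau k/d\le\tau/(t\varphi(t))$, we get
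$$\tau^2(1-2\beta)+\int_0^\infty\frac{b+2\tau^2l\Delta}{(1+l)^2}\,dl\le t^2+2\log\tau+O(\log t).$$
Together with (6), this shows that $\tau\le2t$ and that the integral is $O(\log t)$.

Put $L_0=t^{4/3}$. Monotonicity of $(1+l)\Delta$ on $[2L_0,\infty)$ gives $(1+2L_0)\Delta(2L_0)=O(L_0t^{-2}\log t)$. Therefore
$$\int_0^\infty\frac{b}{(1+l)^2}\,dl=O(\log t),\qquad\int_0^{2L_0}e\,dl=O(t^{-2/3}\log t).\tag{12}$$
By Markov's inequality, we can fix $L\in[L_0,2L_0]$ such that
$$b(L)=O(L\log t),\qquad e(L)=O(t^{-2}\log t).\tag{13}$$

### E.4 The Fluctuation Term

Let $A_+$ be the positive part of the symmetric matrix $A$, so that $0\preceq A_+\preceq I$. Put $a(l)=\mathbb E_Q\langle u,A_+u\rangle$.

**Lemma E.2.** *For every $l>0$,*
$$b_0\ge l\big(1-2a-2(1+l)\eta^2\big),\qquad a\le2\sqrt e+2le+b/\tau^2 .$$

*Proof.* Write $W_l=\sqrt l\,G$. Under $Q$, the vector $G$ is standard Gaussian and independent of $(J,X)$. The Jacobians of $m$ and $m_i$ with respect to $\theta_l$ are $\Sigma$ and $\Sigma_i$. Also $\langle u_i,\Sigma_iu_i\rangle\le\eta^2$, because $r_i$ is supported in a slab of width $\eta$. Gaussian integration by parts gives
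$$\mathbb E_Q[\langle u,\xi\rangle\langle u,G\rangle]=\sqrt l\,(1+l)\,\mathbb E_Q\langle u,(\Sigma-\Sigma_J)u\rangle\ge\sqrt l\,\big(1-a-(1+l)\eta^2\big).$$
Expanding $\mathbb E_Q(\langle u,\xi\rangle-\sqrt l\,\langle u,G\rangle)^2\ge0$ proves the first claim.

For the second, write
$$\tau a=(1+l)\,\mathbb E_Q\langle v,A_+u\rangle+\mathbb E_Q\langle\xi,A_+u\rangle .$$
We have $(1+l)(I-(l+\beta)\Sigma)\preceq I+lA$. By (10), the first term is therefore at most
$$\frac\tau d\,\mathbb E_P[\operatorname{tr}A_++l\operatorname{tr}A_+^2]\le\tau(\sqrt e+le).$$
Since $A_+^2\preceq A_+$, the second term is at most $\sqrt{ab}\le\tau a/2+b/(2\tau)$. Rearranging proves the claim. $\square$

By Lemma E.2 and (13), $a(L)=O(t^{-1/2})$. By (12) and the Cauchy–Schwarz inequality,
$$\int_0^L\frac{a\,dl}{1+l}\le2\Big(\int_0^Le\Big)^{1/2}+2\int_0^Le+\frac{1+L}{\tau^2}\int_0^L\frac{b\,dl}{(1+l)^2}=O(t^{-1/4}).$$
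Now use (11), Lemma E.2 and $\int_0^Ll(1+l)^{-2}dl\ge\log L-1$. From here on, $g$ is evaluated at time $L$. We obtain
$$\int_0^L\mathbb E_Q\|v\|^2\,dl\ge\frac{\tau^2L}{1+L}+\log L-1-O(t^{-1/4}),$$
$$L\,\mathbb E_Qg^2\ge\frac{\tau^2L}{(1+L)^2}+1-O(t^{-1/4}).$$
The two terms containing $\tau^2$ sum to $\tau^2-\tau^2/(1+L)^2=\tau^2-O(t^{-2/3})$. Hence
$$\int_0^L\mathbb E_Q\|v\|^2\,dl+L\,\mathbb E_Qg^2\ge\tau^2+\log L-O(t^{-1/4}).\tag{14}$$

### E.5 The Terminal Posterior

**Lemma E.3.** *Let $q$ be a continuous probability density on $[0,\infty)$ with mean $s\ge2$, and suppose that $q(z)e^{z^2/2}$ is log-concave. Then $\log q(0)\le\log\varphi(s)+O(s\varphi(s-1))$.*

*Proof.* The density $q_c(z)=\varphi(z-c)/\Phi(c)$ on $[0,\infty)$ has mean $c+\varphi(c)/\Phi(c)$. Choose $c\in[s-1,s]$ so that this mean equals $s$.

Since $q/q_c$ is log-concave, the set $\{q>q_c\}$ is an interval. If it contained $0$, then $q$ would have a strictly smaller mean than $q_c$. So
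$$q(0)\le\frac{\varphi(c)}{\Phi(c)}\le\frac{\varphi(s)e^{s(s-c)}}{\Phi(s-1)} .$$
Finally, $s-c\le2\varphi(s-1)$ and $-\log\Phi(s-1)=O(\varphi(s-1))$. $\square$

Fix $J=i$ and $\theta_L$. Under the $P$-posterior, $z_i$ has density $\chi\rho$, where $\rho$ is continuous and $\rho(z)e^{Lz^2/2}$ is log-concave by (F2). Its mean lies in $[g,g+\eta]$, and
$$f_i(L)=\int_0^\eta\chi'\rho\,dz .$$
We distinguish two cases.

*Case 1: $\sqrt L\,g\ge\log t$.* Then $\rho$ is nondecreasing on $[0,\eta]$. Otherwise $\rho(z)e^{L(z-\eta)^2/2}$ would be nonincreasing on $[\eta,\infty)$, and comparison with a half-normal law would give $g\le\eta+L^{-1/2}$.

It follows that $f_i(L)\le\rho(\eta)$. Conditionally on $z_i>\eta$, the variable $\sqrt L(z_i-\eta)$ has mean at least $\sqrt L(g-\eta)$. Its density at zero is at least $\rho(\eta)/\sqrt L$. Lemma E.3 gives
$$\log f_i(L)\le\tfrac12\log\frac L{2\pi}-\frac{Lg^2}2+L\eta g+O(1/t).$$
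The third term is negligible on average, since $L\eta\,\mathbb E_Q|g|\le\eta(\tau+\sqrt{b(L)})=O(t^{-8})$.

*Case 2: $\sqrt L\,g<\log t$.* Here $\langle u,\xi\rangle\ge\tau/2$. By (13), this case has $Q$-probability at most $4b(L)/\tau^2=O(t^{-2/3}\log t)$. Since $g\ge-\eta$, we also have $Lg^2\le\log^2t$.

Put $D=1+t^{-10}f_J(L)$. Then $\log(f_J(L)/D)$ is at most both $\log f_J(L)$ and $10\log t$. Use the first bound in Case 1 and the second in Case 2. The error from Case 2 is $O(t^{-2/3}\log^3t)$, so
$$\mathbb E_Q\log\frac{f_J(L)}D\le\tfrac12\log\frac L{2\pi}-\frac L2\,\mathbb E_Qg^2+O(t^{-1/2}).\tag{15}$$

### E.6 Counting the Facets

We have $\mathbb E_Q[1/f_J]=k/F\ge1$. By (8), $\mathbb E_Q[D/f_J]\le(1+O(1/t))\,k/F$. Jensen's inequality, followed by (9), (15) and (14), gives
$$\begin{aligned}
\log\frac kF+O(1/t)&\ge\mathbb E_Q\log\frac{f_J(L)}{f_J}-\mathbb E_Q\log\frac{f_J(L)}D\\
&\ge\frac12\int_0^L\mathbb E_Q\|v\|^2\,dl+\frac L2\,\mathbb E_Qg^2-\frac12\log\frac L{2\pi}-O(t^{-1/2})\\
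&\ge\frac{\tau^2}2+\frac12\log(2\pi)-O(t^{-1/4}).
\end{aligned}$$
Since $F=d/\tau$, this says that
$$\frac kd\ge\frac{1-O(t^{-1/4})}{\tau\varphi(\tau)} .$$
The function $s\varphi(s)$ decreases for $s\ge1$, so (6) gives $\tau\varphi(\tau)\le(1+O(t^{-2}))\,t\varphi(t)$. Taking the infimum over $K_0$ proves the lower bound. $\square$
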